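\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Deterministic Switching Times in Mixed Linear Quadratic Control:\\
An Exact Criterion and a Sharp Bound on the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{mixed linear quadratic} (MLQ) problem of Huang, Li and Yong, one chooses a control and a stopping time at which a linear stochastic system enters its second stage. We assume deterministic coefficients, the standard positivity of the weights, and a scalar Brownian motion. We prove that a deterministic time is optimal from every initial time and state if and only if the fixed-horizon Riccati equations satisfy an invariance condition and a convexity condition. This becomes a finite commutator test when the coefficients and the total cost of switching are constant in time and the first-stage diffusion is uncontrolled. For almost all constant data with a first stage of dimension at least two, almost no initial state has an optimal deterministic time outside a fixed finite set. Finally, if every fixed-horizon Riccati matrix is either above the switching cost or below $\kappa$ times that cost, then one deterministic time is within the factor $\kappa$ of optimal for all states. This factor is sharp.
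\end{abstract}

\section{Preliminaries and Formulation of the Problem}

Fix $T>0$ and a scalar Brownian motion $W(\cdot)$ with augmented filtration $\mathbb F=\{\mathcal F_t\}$. For a symmetric matrix $M$, write $M[x]=\langle Mx,x\rangle$. Given $(t,x)\in[0,T]\times\R^n$, the two-stage system of Huang, Li and Yong \cite{HLY} is
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX=(AX+Bu)\,ds+(CX+Du)\,dW, && s\in[t,\tau],\\
&d\hat X=(\hat A\hat X+\hat Bu)\,ds+(\hat C\hat X+\hat Du)\,dW, && s\in[\tau,T],\\
&X(t)=x,\qquad \hat X(\tau)=K(\tau)X(\tau).
\end{aligned}\right.
\end{equation}
The states $X$ and $\hat X$ may have different dimensions. The controller chooses a progressively measurable, square integrable $\R^m$-valued process $u(\cdot)$ and a stopping time $\tau$ with values in $[t,T]$. The cost is
\[
J=\E\Big\{\int_t^\tau\big(Q[X]+R[u]\big)ds+G_1(\tau)[X(\tau)]
+\int_\tau^T\big(\hat Q[\hat X]+\hat R[u]\big)ds+\hat G[\hat X(T)]\Big\}.
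\]
Throughout the paper we assume the following, which is (H3.1$'$) of \cite{HLY}.

\medskip
\textbf{(H1.1)} All coefficients and weights are deterministic, bounded and measurable in time, and $G_1$ and $K$ are continuous. The weights are symmetric, with $Q,\hat Q,G_1,\hat G\ge0$ and $R,\hat R\ge\alpha I$ for some $\alpha>0$.
\medskip

We call a deterministic time a \emph{date}, and compare two problems.

\medskip
\fbox{\textbf{Problem (MLQ)}}\ Minimize $J$ over all controls and stopping times. Its value is $V(t,x)$.

\medskip
\fbox{\textbf{Problem (DOT)}}\ Minimize $J$ over all controls and dates. Its value is $v(t,x)$.
\medskip

Clearly $V\le v$. A date is \emph{optimal at $(t,x)$} if, with some control, it attains $V(t,x)$. We write $V\equiv v$ when the values agree on all of $[0,T]\times\R^n$. Ordinary Riccati equations solve Problem (DOT), whereas Problem (MLQ) leads to a degenerate, fully nonlinear obstacle problem (see Krylov \cite{K}). Proposition 4.2 of \cite{HLY} asserts that under (H1.1) some date is always optimal. This is true for $n=1$, the case worked out in Section 5 of \cite{HLY}. It is false for $n=2$.

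\begin{example}
Take $A=-\frac12I$, $C=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, $B=D=0$ and $G_1[x]=(x_1-x_2)^2$, and let $Q$, $\hat Q$, $\hat G$ vanish. From $X(0)=(1,0)$ we get $X=(\cos W,\sin W)$. With $u=0$ the cost is $1-\E\sin2W(\tau)$, so every date costs $1$. Now switch at $T/2$ if $\sin2W(T/2)>0$, and at $T$ otherwise. This costs $1-(1-e^{-T})\,\E(\sin2W(T/2))^+<1$.
\end{example}

We determine when the reduction to dates is valid and how much it can lose.

\begin{itemize}
\item Under (H1.1) alone, $V\equiv v$ if and only if two conditions hold (Theorem \ref{main}). The first says that the closed-loop noise never changes the best date. The second says that a fair bet, produced by the control in the diffusion, never pays. Both are stated through the Riccati equations of Problem (DOT). They hold for all weights exactly when $n=1$, or $D=0$ and $C$ is a scalar matrix at almost every time (Corollary \ref{allweights}).

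\item For $n\ge2$ and almost all constant data, almost no initial state has an optimal date outside a fixed finite set (Corollary \ref{generic}). If the data are constant, $D=0$, and the total switching cost \eqref{G} is constant, then a finite commutator test decides whether $V\equiv v$ (Theorem \ref{test}).

\item Under the comparison condition \eqref{kappa}, with constant $\kappa$, a single date is within the factor $\kappa$ of optimal for all states (Theorem \ref{gap}). The bound has no further dependence on the horizon or the dimension, and it is sharp already for $n=2$.
\end{itemize}

The criterion concerns all initial pairs together. We do not characterize equality at one isolated pair.

Without noise, $V\equiv v$ is automatic. This is the control form of the fact that a lower envelope of solutions of a convex first-order Hamilton--Jacobi equation is again a solution (Barron and Jensen \cite{BJ}). Theorem \ref{main} says when this survives at second order for quadratic solutions. The analogous question in sequential estimation was studied by Whittle and Lane \cite{WL}. Our first condition comes from the idea behind the support theorem of Stroock and Varadhan \cite{SV}. The second is related to the observation of Henderson and Hobson \cite{HH} that a timing option can make gambling profitable. Linear quadratic problems whose random horizon is not freely chosen are treated in \cite{CD,HSX}. Multidimensional stopping problems without a control are treated in \cite{CCMS,EM}.

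Section 2 collects the facts needed about Problem (DOT). Section 3 proves the criterion, Section 4 treats constant coefficients, and Section 5 bounds the loss.

\section{Fixed-Duration Linear Quadratic Problem}

For $P\ge0$, put
\begin{gather*}
\Sigma=R+D^\top PD,\qquad \Psi=\Sigma^{-1}(B^\top P+D^\top PC),\\
\cR(t,P)=PA+A^\top P+C^\top PC+Q-\Psi^\top\Sigma\Psi.
\end{gather*}
With $f=Q[x]+R[u]$, completing the square gives
\begin{equation}\label{square}
f+2\langle Px,Ax+Bu\rangle+P[Cx+Du]=\cR(t,P)[x]+\Sigma[u+\Psi x].
\end{equation}
We use the following known fact \cite{T,SLY}. Under (H1.1), for every $r\le T$ and $M\ge0$, the equation $\dot P+\cR(t,P)=0$, $P(r)=M$, has a unique nonnegative solution on $[0,r]$.

Let $\hat P$ solve the corresponding equation for the second stage, with $\hat P(T)=\hat G$. The \emph{total switching cost} is the continuous nonnegative matrix
\begin{equation}\label{G}
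G(t)=G_1(t)+K(t)^\top\hat P(t)K(t).
\end{equation}
As in \cite[Theorem 3.1]{HLY}, It\^o's formula for $\hat P[\hat X]$ on $[\tau,T]$ removes the second stage:
\begin{equation}\label{reduced}
V(t,x)=\inf_{u,\tau}\E\Big\{\int_t^\tau f\,ds+G(\tau)[X(\tau)]\Big\}.
\end{equation}
From now on, $X$ solves the first equation of \eqref{state} on all of $[t,T]$.

For each date $r$, let $P_r$ solve
\[
\dot P_r+\cR(t,P_r)=0\quad\text{on }[0,r],\qquad P_r(r)=G(r).
\]
Let $\Sigma_r,\Psi_r$ correspond to $P_r$, and set $A_r=A-B\Psi_r$ and $C_r=C-D\Psi_r$. By \eqref{square}, every control and every stopping time $\tau\in[t,r]$ satisfy
\begin{equation}\label{ito}
\E\Big\{\int_t^\tau f\,ds+P_r(\tau)[X(\tau)]\Big\}
=P_r(t)[x]+\E\int_t^\tau\Sigma_r[u+\Psi_rX]\,ds.
\end{equation}
Taking $u=0$ and $\tau=r$ shows that the $P_r$ are uniformly bounded. They are therefore uniformly Lipschitz in $t$. By Gronwall's inequality, $P_r(t)$ is jointly continuous in $(r,t)$. Thus
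\[
v(t,x)=\min_{t\le r\le T}P_r(t)[x]
\]
is continuous, and $r$ is optimal at $(t,x)$ exactly when $P_r(t)[x]=V(t,x)$. Define the set of \emph{best dates} and the \emph{cell} of a date by
\[
\cD(t,x)=\{r\in[t,T]:P_r(t)[x]=v(t,x)\},\qquad
\Gamma_r(t)=\{x:r\in\cD(t,x)\}.
\]
Below, $c$ denotes a constant that may change from line to line.

\begin{lemma}\label{basic}
{\rm(i)} For $t'\le t$,
\[
|v(t,x)-v(t,y)|\le c(|x|+|y|)|x-y|,\qquad v(t',x)\le v(t,x)+c(t-t')|x|^2.
\]
{\rm(ii)} If $v(t,\cdot)$ is differentiable at $x$, then $\nabla v(t,x)=2P_r(t)x$ for all $r\in\cD(t,x)$, and
\[
v(t,y)-v(t,z)=\langle\nabla v(t,x),y-z\rangle+o(|y-z|)\qquad\text{as }y,z\to x.
\]
{\rm(iii)} For every control and every $s\in[t,T]$,
\[
V(t,x)\le\E\Big\{\int_t^sf\,ds'+v(s,X(s))\Big\}.
\]
\end{lemma}

\begin{proof}
Part (i) follows from the bounds on $P_r$, since a date available at $t$ is available at $t'$.

In (ii), $P_r(t)[\cdot]$ touches $v(t,\cdot)$ from above at $x$, which identifies the gradient. For $r\in\cD(t,z)$,
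\[
v(t,y)-v(t,z)\le\langle P_r(t)(y+z),y-z\rangle.
\]
As $z\to x$, all limit points of such $r$ lie in $\cD(t,x)$. Hence $P_r(t)(y+z)\to\nabla v(t,x)$. Exchanging $y$ and $z$ gives the opposite bound.

For (iii), let $\tau=\min\cD(s,X(s))$. This is a lower semicontinuous function of $X(s)$ with values in $[s,T]$, so it is a stopping time. Use the bounded feedback $u=-\Psi_\tau X$ on $[s,\tau]$. Given $\mathcal F_s$, the remaining cost is $P_\tau(s)[X(s)]=v(s,X(s))$.
\end{proof}

Call $t\in[0,T)$ \emph{regular} if it is a Lebesgue point of $(A,B,C,D,Q,R)$, from the right when $t=0$. Almost every $t$ is regular, and every $t$ is regular for continuous coefficients. At a regular $t>0$, every $P_r$ with $r\ge t$ has left derivative $-\cR(t,P_r(t))$.

\section{The Equivalence of Problems (MLQ) and (DOT)}

We begin by showing that an optimal date is never revised.

\begin{lemma}\label{keep}
Let $r>t$ be optimal at $(t,x)$, and let $dX=A_rX\,ds+C_rX\,dW$, $X(t)=x$. Then $X(s)\in\Gamma_r(s)$ a.s.\ for each $s\in[t,r]$. If $t$ is regular, then $e^{\theta C_r(t)}x\in\Gamma_r(t)$ for all $\theta\in\R$.
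\end{lemma}

\begin{proof}
By Lemma \ref{basic}(iii) and \eqref{ito},
\[
V(t,x)\le\E\Big\{\int_t^sf\,ds'+v(s,X(s))\Big\}
\le\E\Big\{\int_t^sf\,ds'+P_r(s)[X(s)]\Big\}=V(t,x).
\]
This proves the first claim.

For the second, pass to the equivalent measure under which $W$ has drift $\theta/\e$ on $[t,t+\e]$. On this interval,
\[
dX=\big(A_r+\tfrac\theta\e C_r\big)X\,ds+C_rX\,d\widetilde W,
\]
with $\widetilde W$ a Brownian motion. Compare $X(s)$ with $e^{\theta(s-t)C_r(t)/\e}x$. The norm of the drift matrix has bounded integral over $[t,t+\e]$, so Gronwall's inequality gives
\[
\widetilde\E\big|X(t+\e)-e^{\theta C_r(t)}x\big|^2
\le c\e+c\Big(\frac1\e\int_t^{t+\e}|C_r(s)-C_r(t)|\,ds\Big)^2\longrightarrow0.
\]
We still have $X(t+\e)\in\Gamma_r(t+\e)$ a.s. The claim follows from the continuity of $v$ and $P_r$.
\end{proof}

Consider the following conditions at a time $t$.

\medskip
\textbf{(C1)} For every $r\in(t,T]$ and $\theta\in\R$, the matrix $e^{\theta C_r(t)}$ maps $\Gamma_r(t)$ into itself.

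\medskip
\textbf{(C2)} For every $x\in\R^n$, the function $w\mapsto v(t,x+D(t)w)+R(t)[w]$ is convex on $\R^m$.
\medskip

Note that (C2) holds automatically when $D(t)=0$.

\begin{theorem}\label{main}
Let {\rm(H1.1)} hold. Then $V\equiv v$ if and only if {\rm(C1)} and {\rm(C2)} hold for almost every $t\in[0,T)$. In that case they hold at every regular $t$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $V\equiv v$ and let $t$ be regular. Lemma \ref{keep} gives (C1).

For (C2), write $\eta_\e=\operatorname{sgn}(W(t+\e)-W(t))$ as $\int_t^{t+\e}z_\e\,dW$. By Brownian scaling, $\E z_\e(s)^2=\e^{-1}k((s-t)/\e)$ for a fixed probability density $k$ on $(0,1)$. Take $u=z_\e w$ on $[t,t+\e]$. The bounded functions $D(t+\e\,\cdot)$ and $R(t+\e\,\cdot)$ converge in measure on $(0,1)$ to $D(t)$ and $R(t)$. Since $\E\int|u|^2ds=|w|^2$, the integrals $\int(AX+Bu)\,ds$ and $\int CX\,dW$ over $[t,t+\e]$ are $O(\sqrt\e)$ in $L^2$. Therefore
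\[
\E|X(t+\e)-x-\eta_\e D(t)w|^2\to0,\qquad \E\int_t^{t+\e}f\,ds\to R(t)[w].
\]
Lemma \ref{basic} now yields
\[
v(t,x)\le\tfrac12v(t,x+D(t)w)+\tfrac12v(t,x-D(t)w)+R(t)[w]
\]
for all $x$ and $w$. So the continuous function in (C2) is midpoint convex, hence convex.

\medskip
\emph{Sufficiency.} Fix a constant $u\in\R^m$ and put $b(x)=Ax+Bu$, $\sigma(x)=Cx+Du$. Constants may depend on $u$. In Steps 1 and 2 we fix a regular $t>0$ at which (C1) and (C2) hold, and omit it from the notation.

\emph{Step 1: a lower bound along curves.} Let $z\in\Gamma_r$. The convex function $v(z+Dw)+R[w]$ is touched from above at $w=0$ by $P_r[z+Dw]+R[w]$. Hence it is differentiable there, and
\begin{equation}\label{grad}
\nabla_w v(z+Dw)\big|_{w=0}=2D^\top P_rz.
\end{equation}
It lies above its tangent plane, that is,
\begin{equation}\label{tangent}
v(z+Dw)\ge P_r[z+Dw]-\Sigma_r[w].
\end{equation}

Let $\Gamma$ be the closure of $\bigcup_{r>t}\Gamma_r$. Outside $\Gamma$ the only best date is $t$, so $v=G[\cdot]$ there. For each $y\in\Gamma$ there is $r\in[t,T]$ such that $e^{\theta C_r}y\in\Gamma_r$ for all $\theta$. Indeed, take $y_j\to y$ with $y_j\in\Gamma_{r_j}$, $r_j>t$ and $r_j\to r$, and pass to the limit in (C1). With this $r$, set
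\[
\gamma_y(\theta)=e^{\theta C_r}y+\theta D(u+\Psi_ry)=y+\theta\sigma(y)+O(\theta^2|y|),\qquad|\theta|\le2.
\]
By \eqref{tangent},
\begin{equation}\label{curve}
0\ge v(\gamma_y(\theta))-P_r[\gamma_y(\theta)]\ge-\theta^2\,\Sigma_r[u+\Psi_ry].
\end{equation}

\emph{Step 2: an inequality in distributions.} For $0<\theta\le1$, put
\[
\delta_\theta v(x)=\frac{v(x+\theta\sigma(x))+v(x-\theta\sigma(x))-2v(x)}{2\theta^2}.
\]
We claim that
\begin{equation}\label{lower}
\delta_\theta v(x)\ge-c(1+|x|^2)\qquad\text{for all }x.
\end{equation}
If the segment with endpoints $x\pm\theta\sigma(x)$ misses $\Gamma$, then $v=G[\cdot]$ on it and $\delta_\theta v(x)\ge0$. Otherwise it contains some $y\in\Gamma$. Then $|\sigma(y)-\sigma(x)|\le c\theta(1+|x|)$. So each point of the segment is within $c\theta^2(1+|x|)$ of some $\gamma_y(\theta')$ with $|\theta'|\le2\theta$. By \eqref{curve} and Lemma \ref{basic}(i), $|v-P_r[\cdot]|\le c\theta^2(1+|x|^2)$ on the segment. This proves \eqref{lower}.

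Next let $v$ be differentiable at $x$, as it is for almost every $x$. Then, for some $r\in\cD(t,x)$,
\begin{equation}\label{liminf}
\liminf_{\theta\downarrow0}\delta_\theta v(x)\ge P_r[\sigma(x)]-\Sigma_r[u+\Psi_rx].
\end{equation}
For $x\notin\Gamma$, take $r=t$. For $x\in\Gamma$, use \eqref{curve} with $y=x$. By Lemma \ref{basic}(ii), moving from $\gamma_x(\pm\theta)$ to $x\pm\theta\sigma(x)$ changes $v-P_r[\cdot]$ by only $o(\theta^2)$.

Combining \eqref{liminf} with \eqref{square} and $\nabla v=2P_rx$, we obtain
\[
\liminf_{\theta\downarrow0}\delta_\theta v+\langle\nabla v,b\rangle+f\ \ge\
h(t,x):=\min_{r\in\cD(t,x)}\cR(t,P_r(t))[x]\qquad\text{for a.e. }x.
\]
The function $h(t,\cdot)$ is lower semicontinuous and has quadratic growth.

Let $\rho\ge0$ be a Schwartz function. The image of the density $\rho$ under the affine map $x\mapsto x+\theta\sigma(x)$ is, for small $\theta$, a smooth curve in Schwartz space. Its second derivative at $\theta=0$ is $\sum_{i,j}\partial_i\partial_j(\sigma_i\sigma_j\rho)$. This identifies the limit of $\int\delta_\theta v\,\rho\,dx$. By \eqref{lower}, Fatou's lemma applies and gives
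\begin{equation}\label{weak}
\int v\,\mathcal L_t^*\rho\,dx\ge\int(h-f)\rho\,dx,\qquad
\mathcal L_t^*\rho=\tfrac12\sum_{i,j}\partial_i\partial_j(\sigma_i\sigma_j\rho)-\operatorname{div}(b\rho).
\end{equation}

\emph{Step 3: constant controls.} Now let $t$ be arbitrary. Under the constant control $u$, the state from $(t,x)$ is $X(s)=\Phi(s)x+\xi(s)$. The suprema of $|\Phi|$, $|\Phi^{-1}|$ and $|\xi|$ have all moments. Give $x$ a density $\rho_t\in C_c^\infty(\R^n)$, independently of $W$. Then $X(s)$ has density
\[
\rho_s(y)=\E\big\{\rho_t\big(\Phi(s)^{-1}(y-\xi(s))\big)\,|\det\Phi(s)|^{-1}\big\}.
\]
By the moment bounds, $s\mapsto\rho_s$ is continuous in Schwartz space. By It\^o's formula, $\rho_s=\rho_t+\int_t^s\mathcal L_{s'}^*\rho_{s'}\,ds'$. For $\psi(s)=\int v(s,y)\rho_s(y)\,dy$, write
\[
\psi(s)-\psi(s-\e)=\int\big(v(s,\cdot)-v(s-\e,\cdot)\big)\rho_s\,dy
+\int v(s-\e,\cdot)\,(\rho_s-\rho_{s-\e})\,dy.
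\]
Both terms are at least $-c\e$, so $\psi(s)+cs$ is nondecreasing.

Let $s>t$ be a regular time at which (C1) and (C2) hold. For every $r\in\cD(s,y)$,
\[
v(s,y)-v(s-\e,y)\ge\big(P_r(s)-P_r(s-\e)\big)[y].
\]
By Lemma \ref{basic}(i) and Fatou's lemma, the first term divided by $\e$ has lower limit at least $-\int h\rho_s\,dy$. The second term divided by $\e$ tends to $\int v\,\mathcal L_s^*\rho_s\,dy$. Hence \eqref{weak} gives $\psi'(s)\ge-\int f\rho_s\,dy$ for almost every $s$.

The increment of a nondecreasing function dominates the integral of its derivative. We may therefore integrate in $s$ and let $\rho_t$ concentrate at a point. The result is
\begin{equation}\label{sub}
v(t,x)\le\E\Big\{\int_t^sf\,ds'+v(s,X(s))\Big\}
\end{equation}
for all $t\le s$, all $x$, and every constant control.

\emph{Step 4: general controls.} Suppose that, on each interval of a finite grid, $u(\cdot)$ equals a finitely valued random variable known at the left endpoint. By \eqref{sub} and the Markov property, $v(s,X(s))+\int_t^sf\,ds'$ is a submartingale along every refinement of the grid. Since $v(s,\cdot)\le G(s)[\cdot]$, the expectation in \eqref{reduced} is at least $v(t,x)$ for every finitely valued $\tau$. Approximation from above extends this to every $\tau$. Such controls are dense, and the expectation is continuous in $u(\cdot)$ in $L^2$. Thus $V\ge v$.
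\end{proof}

We can now identify the systems for which the reduction to dates is valid whatever the costs are.

\begin{corollary}\label{allweights}
Fix the system \eqref{state}. Then $V\equiv v$ for all weights satisfying {\rm(H1.1)} if and only if either $n=1$, or $D(t)=0$ and $C(t)\in\R I$ for almost every $t$.
\end{corollary}

\begin{proof}
In both cases $e^{\theta C_r(t)}$ is a scalar matrix and the cells are cones, so (C1) holds. Condition (C2) holds because $D=0$, or because $v(t,x)=v(t,1)x^2$ is convex.

Conversely, let $n\ge2$. Take $R=I$, and let $Q$, $\hat Q$, $\hat G$ vanish, so that $G=G_1$. Fix a regular $t$ and independent vectors $p,q$. Let $M[x]=\e\langle p,x\rangle\langle q,x\rangle$. Let $P''$ solve the Riccati equation with $P''(T)=I$, and let $P'$ solve it with $P'(t)=P''(t)+M$. For small $\e>0$, continuous dependence shows that $P'$ exists up to $T$ and that $P'(T)>0$. So $P'$ is a nonnegative solution on $[0,T]$.

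Choose $t_1\in(t,T)$ and a continuous $\chi:[0,T]\to[0,1]$ with $\chi(t_1)=0$ and $\chi(T)=1$. Put $G_1=(1-\chi)P'+\chi P''$. The optimal cost for a fixed date is concave in the terminal weight, so
\[
P_r(t)\ge(1-\chi(r))P'(t)+\chi(r)P''(t).
\]
Equality holds at $r=t_1$ and $r=T$. It follows that $\Gamma_{t_1}(t)=\{M[x]\le0\}$ and $\Gamma_T(t)=\{M[x]\ge0\}$.

Any $x\in p^\perp\setminus q^\perp$ lies in both cells. Then \eqref{grad} gives $D(t)^\top Mx=0$, that is, $D(t)^\top p=0$. As $p$ is arbitrary, $D(t)=0$. Now (C1) gives $M[e^{\theta C(t)}x]\le0$ for all $\theta$, and hence $\langle p,C(t)x\rangle=0$. So $C(t)$ preserves every hyperplane and is scalar.
\end{proof}

The next example shows that (C2) does not follow from (C1).

\begin{example}\label{bet}
Take $A=\diag(\frac12,-\frac12)$, $D=(1,1)^\top$, $G\equiv I$ and a constant $R>0$, and let $B$, $C$, $Q$ vanish. Then $\Psi_r=0$ and $C_r=0$, so (C1) holds. Also $P_r(t)=\diag(e^{r-t},e^{t-r})$, and
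\[
v(t,x)=\begin{cases}
|x|^2,&|x_2|\le|x_1|,\\
2|x_1x_2|,&|x_1|\le|x_2|\le e^{T-t}|x_1|,\\
P_T(t)[x],&e^{T-t}|x_1|\le|x_2|.
\end{cases}
\]
For $t<T$, this function is $C^1$ and piecewise quadratic in $x$. Its least second derivative in the direction $D$ is $-4$. Hence $V\equiv v$ if and only if $R\ge2$. When $R<2$, the optimal trajectory for every fixed date is noiseless, yet it pays to create noise and react to it.
\end{example}

\section{Multi-Dimensional Cases with Constant Coefficients}

In this section we add the following assumption.

\medskip
\textbf{(H4.1)} The coefficients and weights of both stages, including $G_1$ and $K$, are constant.
\medskip

Then $G$ is real analytic near $[0,T]$, and $P_r(t)$ is real analytic near the triangle $0\le t\le r\le T$. As in the scalar calculation of \cite[Section 5]{HLY}, the derivative $\Pi_r=\partial_rP_r$ solves a linear equation:
\begin{equation}\label{Pi}
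\left\{\begin{aligned}
&\dot\Pi_r+\Pi_rA_r+A_r^\top\Pi_r+C_r^\top\Pi_rC_r=0,\\
&\Pi_r(r)=N(r):=\dot G(r)+\cR(G(r)).
\end{aligned}\right.
\end{equation}
In particular, $\Pi_r(t)\ne0$ whenever $N(r)\ne0$. Put
\[
\Xi_r=C_r^\top\Pi_r+\Pi_rC_r,\qquad \cC M=C^\top M+MC.
\]
If $\cC M=\lambda M$, then $M[e^{\theta C}x]=e^{\lambda\theta}M[x]$. Theorem \ref{main} therefore gives the implication
\begin{equation}\label{symmetry}
D=0\ \text{ and }\ \cC\Pi_r(t)=\lambda\Pi_r(t)\ \text{ for all }t\le r
\quad\Longrightarrow\quad V\equiv v.
\end{equation}
Indeed, $e^{\theta C}$ then preserves the sign of every difference $(P_r(t)-P_{r'}(t))[x]$.

\begin{lemma}\label{quadric}
Suppose a quadratic form of rank at least $3$ vanishes on a nonempty smooth hypersurface $\cS\subset\R^n$. Then every quadratic form vanishing on $\cS$ is a multiple of it.
\end{lemma}

\begin{proof}
A product of two linear forms has rank at most $2$, so the given form is irreducible. The common zeros of two coprime polynomials have dimension at most $n-2$.
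\end{proof}

Let $\mathcal E$ be the set of $x$ such that some date $r\in(0,T)$ with $N(r)\ne0$ is optimal at $(0,x)$.

\begin{theorem}\label{rigid}
Let {\rm(H1.1)} and {\rm(H4.1)} hold, and suppose that $\mathcal E$ is not Lebesgue null.

{\rm(i)} If $\rank N(r)\ge3$ for some $r$, then $\Xi_r(t)\in\R\,\Pi_r(t)$ for all $0\le t\le r\le T$.

{\rm(ii)} If $n=2$, the resultant of the binary forms $\Xi_r(t)$ and $\Pi_r(t)$ vanishes for all $0\le t\le r\le T$.

{\rm(iii)} In either case, if $D=0$, then $V\equiv v$.
\end{theorem}

\begin{proof}
Let $d\Phi_r=A_r\Phi_r\,dt+C_r\Phi_r\,dW$ with $\Phi_r(0)=I$. This matrix is invertible. By \eqref{Pi}, $Z_r=\Phi_r^\top\Pi_r\Phi_r$ is a martingale, with
\begin{equation}\label{Z}
dZ_r=\Phi_r^\top\Xi_r\Phi_r\,dW.
\end{equation}
Let $x\in\mathcal E$ have the optimal date $r$. By Lemma \ref{keep}, for each $t<r$ the date $r$ is a.s.\ an interior best date at $(t,\Phi_r(t)x)$. Hence $Z_r(t)[x]=0$. Letting $t\uparrow r$, we find
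\[
F(r,x):=\E\big(Z_r(r)[x]\big)^2=0.
\]

The function $F$ is real analytic, because the fourth moments of $\Phi_r(t)$ solve a linear differential equation with analytic coefficients. If $N(r)\ne0$, the polynomial $F(r,\cdot)$ is not zero. The zero set of a nonzero real analytic function on a domain is a countable union of connected submanifolds of positive codimension (\L ojasiewicz; see \cite[Chapter 6]{KP}). Apply this to $F$ on the components of $\{(r,x):0<r<T,\ N(r)\ne0\}$.

Submanifolds of dimension less than $n$ project to null sets in $\R^n$. So one of them has dimension $n$. The coordinate $r$ is not constant on it, since $F(r,\cdot)\not\equiv0$. Consequently, for every $r$ in some open interval, $F(r,\cdot)$ vanishes on a hypersurface $\cS_r\subset\R^n$. Using a countable dense subset of $\cS_r$, we see that a.s.\ the form $Z_r(r)$ vanishes on all of $\cS_r$.

(i) By analyticity, we may shrink the interval so that $\rank N(r)\ge3$ on it. By Lemma \ref{quadric}, the forms vanishing on $\cS_r$ make up a line. The martingale $Z_r$ ends in this deterministic line, so it stays in it, and so does its integrand in \eqref{Z}. As $Z_r(t)\ne0$, we get $\Xi_r(t)\in\R\,\Pi_r(t)$. Linear dependence of $\Xi_r(t)$ and $\Pi_r(t)$ extends to the whole triangle by analyticity. This proves (i), since $\Xi_r(t)=0$ wherever $\Pi_r(t)=0$.

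(ii) Take $x\ne0$ in $\cS_r$. The martingale $Z_r[x]$ vanishes, and hence so does its integrand. Thus $\Phi_r(t)x$ is a common zero of $\Pi_r(t)$ and $\Xi_r(t)$. Their resultant vanishes on an open set of $(r,t)$, and therefore everywhere.

(iii) In case (i), each nonzero $\Pi_r(t)$ is an eigenvector of $\cC$. One of the finitely many eigenvalues occurs on a set of $(r,t)$ of positive measure. By analyticity it occurs everywhere, and \eqref{symmetry} applies.

In case (ii), take $x\ne0$ in $\mathcal E$, with date $r$. By Lemma \ref{keep}, the curve $e^{\theta C}x$ lies in the zero set of $\Pi_r(0)$. This set is contained in two lines, so $x$ is an eigenvector of $C$. Since $\mathcal E$ is not null, $C$ is scalar, and Corollary \ref{allweights} applies.
\end{proof}

\begin{corollary}\label{generic}
Let $n\ge2$. For Lebesgue almost all constant data satisfying {\rm(H1.1)}, and every $T>0$, the function $N$ has finitely many zeros in $[0,T]$, and for almost every $x$ no other date in $(0,T)$ is optimal at $(0,x)$.
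\end{corollary}

\begin{proof}
The matrices $N(T)$ and $\Xi_T(T)$ are rational functions of the data and do not depend on $T$. Take $C=\diag(1,0,\dots,0)$ and $Q=I$, and let $G_1$ and $K$ vanish. Then $N(T)=I$ and $\Xi_T(T)=2C$. Here $N(T)$ is invertible, the two matrices are independent, and for $n=2$ their resultant is nonzero. A nonzero rational function vanishes only on a null set, so these properties hold for almost all data. Then $N\not\equiv0$, and Theorem \ref{rigid} shows that $\mathcal E$ is null.
\end{proof}

Suppose now that $D=0$ and that $G$ is constant. The latter holds, for instance, if $K=0$ or if $\hat G$ solves the algebraic Riccati equation of the second stage. Then $N=\cR(G)$ is constant and $P_r(t)=G+\Delta(r-t)$. With $S=BR^{-1}B^\top$, the analytic function $\Delta$ solves
\begin{equation}\label{Delta}
\dot\Delta=N+\Delta(A-SG)+(A-SG)^\top\Delta+C^\top\Delta C-\Delta S\Delta,\qquad\Delta(0)=0,
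\end{equation}
on $[0,\infty)$. For $\lambda\in\R$, define
\[
\bar C=C-\tfrac\lambda2I,\qquad \bar A=A-SG-\tfrac12\bar C^2+\tfrac{\lambda^2}8I,
\]
\[
\mathbf H=\begin{pmatrix}-\bar A&S\\N&\bar A^\top\end{pmatrix},\qquad
\mathbf C=\begin{pmatrix}\bar C&0\\0&-\bar C^\top\end{pmatrix},\qquad
\ad_{\mathbf H}\mathbf C=\mathbf H\mathbf C-\mathbf C\mathbf H.
\]

\begin{theorem}\label{test}
Let {\rm(H1.1)} and {\rm(H4.1)} hold, with $D=0$ and $G$ constant. If $N$ is semidefinite, then $V\equiv v$. If $N$ is indefinite, the following are equivalent.

{\rm(a)} $V\equiv v$.

{\rm(b)} For some $\lambda\in\R$, $\cC\Delta(s)=\lambda\Delta(s)$ for all $s\ge0$.

{\rm(c)} For some $\lambda\in\R$, the lower left $n\times n$ block of $\ad_{\mathbf H}^k\mathbf C$ vanishes for $1\le k<n(2n+1)$.
\end{theorem}

The condition for $k=1$ reads $\cC N=\lambda N$ and determines $\lambda$. So (c) is a finite computation, and its outcome does not depend on $T$.

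\begin{proof}
If $N\ge0$, It\^o's formula and \eqref{square} with $P=G$ show that switching at once is optimal. If $N\le0$, then \eqref{Pi} gives $\Pi_r\le0$, so $P_T\le G$. By \eqref{ito}, the date $T$ is then optimal. From now on, $N$ is indefinite.

\medskip
(b)$\Leftrightarrow$(c). Let $\widetilde\Delta$ be the local solution of the noiseless Riccati equation
\[
\dot{\widetilde\Delta}=N+\widetilde\Delta\bar A+\bar A^\top\widetilde\Delta-\widetilde\Delta S\widetilde\Delta,\qquad\widetilde\Delta(0)=0.
\]
The identity $\cC M=\lambda M$ means $\bar C^\top M+M\bar C=0$. It implies
\[
C^\top MC=-\tfrac12\big(M\bar C^2+(\bar C^2)^\top M\big)+\tfrac{\lambda^2}4M.
\]
So the right-hand sides of the two Riccati equations agree on the $\lambda$-eigenspace of $\cC$. By uniqueness and analyticity, (b) holds if and only if $\bar C^\top\widetilde\Delta+\widetilde\Delta\bar C=0$ near $s=0$.

We use the classical linearization of the Riccati equation. If $\left(\begin{smallmatrix}U\\Y\end{smallmatrix}\right)$ is the first block column of $e^{s\mathbf H}$, then $\widetilde\Delta=YU^{-1}$. Since $e^{s\mathbf H}$ is symplectic, its inverse has lower block row $(-Y^\top,U^\top)$. Hence the lower left block of
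\[
e^{-s\mathbf H}\mathbf Ce^{s\mathbf H}=\sum_{k\ge0}\frac{(-s)^k}{k!}\ad_{\mathbf H}^k\mathbf C
\]
is $-U^\top(\widetilde\Delta\bar C+\bar C^\top\widetilde\Delta)U$. The operator $\ad_{\mathbf H}$ acts on the space of Hamiltonian matrices, which has dimension $n(2n+1)$. The Cayley--Hamilton theorem completes the equivalence.

\medskip
(b)$\Rightarrow$(a). This follows from \eqref{symmetry}.

\medskip
(a)$\Rightarrow$(b). Put $M_1(s)=\dot\Delta(s)$ and $M_2(s)=\Delta(s)/s$. Both are analytic and equal $N$ at $s=0$. It suffices to show that, for $i=1$ or $i=2$, $M_i(s)$ is an eigenvector of $\cC$ along a sequence $s\downarrow0$. One eigenvalue then occurs infinitely often, and analyticity gives (b).

\emph{Step 1: tangency.} Let $\cS$ be a nonempty relatively open subset of the hypersurface $\{N[x]=0,\ Nx\ne0\}$. We claim that there are $x_0\in\cS$, a neighborhood $O$ of $x_0$, and $i\in\{1,2\}$ such that, for all small $s>0$,
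\begin{equation}\label{tang}
x\in O,\quad M_i(s)[x]=0\qquad\Longrightarrow\qquad(\cC M_i(s))[x]=0.
\end{equation}
Write $\dot\Delta(s)=\sum_jN_js^j$. Let $k\ge1$ be the first index for which $N_k[\cdot]$ is not identically zero on $\cS$, and choose $x_0\in\cS$ with $N_k[x_0]\ne0$. Near $x_0$, the earlier forms are divisible by $N[x]$ as analytic functions. So, on a small set $[0,\eta]\times O$ with $\eta<T$,
\[
\dot\Delta(s)[x]=a(s,x)\big(N[x]+s^k\beta(s,x)\big),
\]
where $a$ and $\beta$ are analytic, $a>0$, and $\beta(0,x_0)\ne0$. After shrinking this set, $s^k\beta(s,x)$ is strictly monotone in $s$. If there is no such $k$, the same formula holds at any $x_0\in\cS$, with $\beta\equiv0$.

Suppose $\beta(0,x_0)>0$. If $x\in O$, $0<s<\eta$ and $M_1(s)[x]=0$, then $s$ minimizes $\Delta(\cdot)[x]$ on $[0,\eta]$. By (C1) at time $T-\eta$, it is also an interior minimizer for $e^{\theta C}x$. Thus $M_1(s)[e^{\theta C}x]=0$ for all $\theta$. Differentiating in $\theta$ gives \eqref{tang} with $i=1$.

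Otherwise $\Delta(\cdot)[x]$ is first nondecreasing and then nonincreasing on $[0,\eta]$, one part possibly being empty. If $M_2(s)[x]=0$, then $s$ minimizes it on $[0,s]$. By (C1) at time $T-s$, we have $M_2(s)[e^{\theta C}x]\le0$ for all $\theta$, with equality at $\theta=0$. This gives \eqref{tang} with $i=2$.

\emph{Step 2: rank at least three.} For small $s$, the zeros of $M_i(s)$ in $O$ contain a hypersurface, by the implicit function theorem. If $\rank M_i(s)\ge3$ along a sequence $s\downarrow0$, then \eqref{tang} and Lemma \ref{quadric} finish the proof.

\emph{Step 3: rank two.} We may now assume that $N[x]=\langle p,x\rangle\langle q,x\rangle$ with $p,q$ independent. Apply Step 1 to $p^\perp\setminus q^\perp$ and to $q^\perp\setminus p^\perp$, obtaining indices $i$ and $j$. By Step 2, we may assume that $M_i(s)$ and $M_j(s)$ have rank two for small $s$. Their two nonzero eigenvalues are simple and have opposite signs. Hence there are continuous factorizations
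\[
M_l(s)[x]=\langle p_l(s),x\rangle\langle q_l(s),x\rangle,\qquad p_l(0)=p,\quad q_l(0)=q,\qquad l\in\{i,j\}.
\]
By \eqref{tang}, $\langle p_i(s),Cx\rangle$ vanishes on an open part of $p_i(s)^\perp$. So $p_i(s)$ lies in an eigenspace $E_\mu=\ker(C^\top-\mu I)$. By continuity, $\mu$ is the same for all small $s$. Likewise $q_j(s)\in E_\nu$ for a fixed $\nu$. If $i=j$, then $\cC M_i(s)=(\mu+\nu)M_i(s)$, and we are done.

Otherwise we may take $i=1$ and $j=2$. The form $\Delta(s)$ vanishes on $E_\nu^\perp$ for small $s$, and hence so does $\dot\Delta(s)$. Therefore $p_1(s)\in E_\nu$ or $q_1(s)\in E_\nu$. If $\mu\ne\nu$, only the second case is possible, and $\cC M_1(s)=(\mu+\nu)M_1(s)$.

Finally, let $\mu=\nu$ and $z\in E_\nu^\perp$. Then
\[
2\Delta(s)z=s\langle p_2(s),z\rangle\,q_2(s),\qquad
2\dot\Delta(s)z=\langle q_1(s),z\rangle\,p_1(s).
\]
If $\Delta(\cdot)z$ were not identically zero, its first nonzero Taylor coefficient would be parallel to both $q$ and $p$. This is impossible. Hence $p_2(s)\in E_\nu$, and $\cC M_2(s)=2\nu M_2(s)$.
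\end{proof}

\begin{example}
Let $n=m=3$, and let $C$ generate the unit-speed rotation about the third axis. Take $A=\diag(1,1,0)$, $B=R=G=I$ and $D=Q=0$. Then $G+\Delta=\diag(y,y,z)$, where $\dot y=3y-y^2$, $\dot z=-z^2$ and $y(0)=z(0)=1$. Condition (b) holds with $\lambda=0$, so $V\equiv v$ although $C$ is not scalar. For small $T$, both $y$ and $z$ are strictly convex on $[0,T]$, and $\dot y>0>\dot z$. So every date in $(0,T)$ is optimal for some nonzero initial state.
\end{example}

Example \ref{bet} shows that the assumption $D=0$ cannot be dropped from Theorem \ref{test}. There (b) holds with $\lambda=0$, but $V\not\equiv v$ when $R<2$.

\section{The Loss from a Deterministic Time}

We return to time-dependent coefficients and allow any $D$.

\begin{theorem}\label{gap}
Let {\rm(H1.1)} hold. Let $\kappa\ge1$ be such that, for all $0\le t\le r\le T$,
\begin{equation}\label{kappa}
P_r(t)\ge G(t)\qquad\text{or}\qquad P_r(t)\le\kappa\,G(t).
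\end{equation}
Then there is a date $\bar r$, independent of $x$, such that
\[
V(0,x)\le v(0,x)\le P_{\bar r}(0)[x]\le\kappa\,V(0,x),\qquad x\in\R^n.
\]
For each $\kappa>1$, the factor in $v\le\kappa V$ cannot be lowered, even among problems with $n=2$ and constant coefficients.
\end{theorem}

\begin{proof}
Fix $\e>0$ and set $r_0=T$. Given $r_k$, let $r_{k+1}$ be the largest $t\in[0,r_k]$ at which $P_{r_k}(t)-\kappa G(t)$ has an eigenvalue at least $\e$. Stop if there is no such $t$. Since $P_r(r)\le\kappa G(r)$, uniform continuity bounds $r_k-r_{k+1}$ below by a positive constant. So the procedure ends at some date $r_l=:r^\e$.

Define $P=P_{r_l}$ on $[0,r_l]$, and $P=P_{r_k}$ on $(r_{k+1},r_k]$ for $k<l$. Then $P\le\kappa G+\e I$ on $[0,T]$. At $(t,r)=(r_{k+1},r_k)$ the second alternative in \eqref{kappa} fails. Hence
\[
P(r_{k+1}+)=P_{r_k}(r_{k+1})\ge G(r_{k+1})=P(r_{k+1}).
\]
Thus $P$ solves the Riccati equation between finitely many nonnegative jumps. For every $(u,\tau)$, It\^o's formula and \eqref{square} give
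\begin{align*}
P_{r^\e}(0)[x]&\le\E\Big\{\int_0^\tau f\,ds+P(\tau)[X(\tau)]\Big\}\\
&\le\kappa\,\E\Big\{\int_0^\tau f\,ds+G(\tau)[X(\tau)]\Big\}+\e\,\E|X(\tau)|^2.
\end{align*}
Let $\e\to0$ along a sequence for which $r^\e\to\bar r$, and then take the infimum over $(u,\tau)$. This proves the bound.

For sharpness, let $T\ge1$ and $a=T^{-1}\ln\kappa$. Take $K=I$, $R=\hat R=1$, and
\begin{gather*}
A=\diag(0,-\tfrac12),\qquad C=\diag(0,1),\\
\hat A=\diag(-\tfrac a2,0),\qquad\hat Q=\diag(0,\kappa a),\qquad\hat G=\diag(\kappa,0).
\end{gather*}
All other data are zero. Then
\[
G(t)=\kappa\diag\big(e^{-a(T-t)},\,a(T-t)\big),\qquad P_r(t)=G(r)\le\kappa G(t).
\]
Let $x=(1,1)$. Since $e^{-y}+y\ge1$, with equality at $y=0$, we have $v(0,x)=\kappa$.

The first component of the state is constant. The square of the second is $e^{2W(t)-2t}$, the density that gives $W$ drift $2$. We use the usual test between the drifts $0$ and $2$: switch at $\sqrt T$ if $W(\sqrt T)\le\sqrt T$, and at $T$ otherwise. Both error probabilities equal $\pi_T=\mathbb P(W(1)>T^{1/4})$. Therefore
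\[
V(0,x)\le\kappa^{1/\sqrt T}+\kappa(1+\ln\kappa)\,\pi_T\longrightarrow1\qquad\text{as }T\to\infty.\qedhere
\]
\end{proof}

For $n=1$, condition \eqref{kappa} always holds with $\kappa=1$, which gives another proof of \cite[Proposition 4.2]{HLY} in that case. If $G>0$, the least admissible $\kappa$ is finite. It is at most the supremum of the condition numbers of $G(t)^{-1/2}P_r(t)G(t)^{-1/2}$. Finally, suppose the coefficients are constant, $G_1>0$, and both stages are mean-square exponentially stabilizable by constant feedback. These feedbacks bound $\hat P$ and all $P_r$ independently of $T$, so one $\kappa$ serves for every horizon.

\end{document}
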